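# A factor-two description of the single node fixed-charge flow polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a closed-form class of valid inequalities for the single node fixed-charge flow polytope that contains the flow cover and flow pack inequalities. For arbitrary inflow and outflow capacities, a point of the linear relaxation satisfying these inequalities enters the polytope when its 0–1 variables are doubled and capped at one, with all flows unchanged. For lifted flow cover and flow pack inequalities of the standard form, no factor independent of the capacities suffices, even after $\log_2 n-O(1)$ further rounds of split cuts on sets with $n$ arcs. In the worst case, the factor two is best possible for every class of inequalities with $o(n)$ distinct flow coefficients. This includes all inequalities from mixed 0–1 knapsack relaxations with one continuous variable.

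## 1. Introduction

Consider a node with inflow arcs $N^+$, outflow arcs $N^-$ and demand $b\in\mathbb R$. Each of the $n$ arcs $i\in N=N^+\cup N^-$ has a capacity $u_i>0$, a flow $y_i$ and a binary variable $x_i$. Writing $v(T)=\sum_{i\in T}v_i$, the single node fixed-charge flow set is

$$S=\{(x,y)\in\{0,1\}^N\times\mathbb R_+^N:\ y(N^+)-y(N^-)\le b,\ \ y_i\le u_ix_i\ \ \forall i\in N\}.$$

We assume $S\ne\emptyset$ and denote its linear relaxation by $P$. If $(x,y)\in\operatorname{conv}(S)$ and $x\le x'\le 1$, then $(x',y)\in\operatorname{conv}(S)$.

Cutting planes for $S$ are a standard component of mixed-integer programming solvers. Since optimization over $S$ is NP-hard, a usable complete description of $\operatorname{conv}(S)$ is not expected. One can still ask how close explicit inequalities come to it. For a convex set $Q$ with $S\subseteq Q\subseteq P$, let

$$\operatorname{gap}(Q)=\inf\{\theta\ge1:\ (\min\{1,\theta x\},y)\in\operatorname{conv}(S)\text{ for all }(x,y)\in Q\},$$

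where the minimum is componentwise. This is the measure of Goemans [9], applied to $x$ only. By separation from the polyhedron $\operatorname{conv}(S)+(\mathbb R^N_+\times\{0\})$, we have $\operatorname{gap}(Q)\le\theta$ if and only if

$$\min_{S}\,(cy+fx)\ \le\ \inf_{Q}\,(cy+\theta fx)\qquad\text{for all }c\in\mathbb R^N,\ f\in\mathbb R^N_+.\tag{1}$$

Flow costs of both signs are allowed here. They arise when $S$ is part of a larger problem whose other constraints are dualized.

Flow cover inequalities are due to Padberg et al. [15] and Van Roy and Wolsey [17], and were lifted by Gu et al. [11]. Stallaert [16] found a complementary class. Atamtürk [1] obtained lifted flow pack facets and compared them with inequalities that Marchand and Wolsey [14] derive from mixed 0–1 knapsack relaxations. He also drew attention to how much these simple relaxations capture. Further inequalities appear in [13].

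Guarantees for explicit classes are known in special cases. Wolsey and Yaman [18] prove that flow cover inequalities give the convex hull when all capacities are equal. Carr et al. [6] and Carnes and Shmoys [5] obtain a factor of two for minimum knapsack and single-demand facility location, where all arcs point the same way and costs are nonnegative; see also [3]. Bienstock and McClosky [4] use disjunctions to build extended formulations with guaranteed bounds for knapsack sets and certain fixed-charge sets. We know of no earlier closed-form class with a bounded gap for general $S$.

Here we give such a class, the *nested flow inequalities*. In Section 2, we prove that their gap is at most two. We then compare them with the inequalities studied in [1]. Lifted flow cover and flow pack inequalities of the form used there have an unbounded gap on sets with seven arcs. On sets with $6\cdot2^t+1$ arcs, the gap remains unbounded after $t$ rounds of split cuts, whereas $t+3$ rounds reduce it to at most two. The worst-case gap of all mixed 0–1 knapsack relaxations together is exactly two, and a guarantee of $2-\varepsilon$ requires inequalities with at least $\varepsilon n-1$ distinct flow coefficients. In Section 3, we give a polynomial-time separation procedure that attains the factor two, and a bound for fixed-charge network flow problems.

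## 2. Nested flow inequalities

Let $C^+,L^+$ be disjoint subsets of $N^+$, and let $(C^-,L^-,K)$ be a partition of $N^-$. Put $C=C^+\cup C^-$, $L=L^+\cup L^-$ and $a^+=\max\{a,0\}$.

If $\lambda=u(C^+)-u(C^-)-b>0$ and $L^+=\emptyset$, the *flow cover inequality* [17] is

$$y(C^+)-y(K)+\sum_{i\in C^+}(u_i-\lambda)^+(1-x_i)-\sum_{i\in L^-}\min\{u_i,\lambda\}x_i\le b+u(C^-).\tag{2}$$

If $\mu=b+u(C^-)-u(C^+)>0$ and $L^-=\emptyset$, the *flow pack inequality* [1,16] is

$$y(C^+\cup L^+)-y(K)+\sum_{i\in C^-}(u_i-\mu)^+(1-x_i)-\sum_{i\in L^+}\min\{u_i,\mu\}x_i\le u(C^+).\tag{3}$$

Each of these compares the capacities with one fixed number, $\lambda$ or $\mu$. We keep both numbers and let them grow. For any choice of the five sets, initialize $\lambda$ and $\mu$ to

$$\lambda_0=(u(C^+)-u(C^-)-b)^+,\qquad \mu_0=(b+u(C^-)-u(C^+))^+.$$

Choose a sequence of distinct arcs of $C\cup L$ and process them in turn:

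- if $i\in L^+\cup C^-$, set $e_i=(u_i-\mu)^+$ and increase $\lambda$ by $e_i$;
- if $i\in C^+\cup L^-$, set $e_i=(u_i-\lambda)^+$ and increase $\mu$ by $e_i$.

Arcs outside the sequence have $e_i=0$. The *nested flow inequality* is

$$y(C^+\cup L^+)-y(K)+\sum_{i\in C}e_i(1-x_i)-\sum_{i\in L}(u_i-e_i)x_i\le\min\{u(C^+),\,b+u(C^-)\}.\tag{4}$$

Inequality (2) is obtained by listing exactly the arcs of $C^+\cup L^-$, and (3) by listing exactly those of $L^+\cup C^-$.

**Proposition 1.** *Inequality (4) is valid for $S$.*

**Proof.** For $(x,y)\in S$, let $Z$ consist of the closed arcs of $C$ and the open arcs of $L$. Put $Z_1=Z\cap(L^+\cup C^-)$ and $Z_2=Z\setminus Z_1$. Let $M$ be the right-hand side of (4). The inflow capacities, and the balance constraint together with the outflow capacities, give

$$y(C^+\cup L^+)-y(K)\le M-u(Z\cap C)+\min\{\lambda_0+u(Z_1),\ \mu_0+u(Z_2)\}.$$

The other terms on the left of (4) add up to $e(Z)-u(Z\cap L)$. It therefore suffices to show that

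$$e(Z)+\min\{\lambda_0-u(Z_2),\ \mu_0-u(Z_1)\}\le0.$$

If $e(Z)=0$, this follows from $\lambda_0\mu_0=0$. Otherwise, let $k$ be the last arc of the sequence with $k\in Z$ and $e_k>0$. Suppose $k\in Z_1$. When $k$ is processed, $\mu\ge\mu_0+e(Z_2)$, so $e_k+\mu_0+e(Z_2)\le u_k$. Adding $e_i\le u_i$ for $i\in Z_1\setminus\{k\}$ gives $e(Z)+\mu_0\le u(Z_1)$. The case $k\in Z_2$ is symmetric. $\square$

**Example.** Let the balance constraint be $y_1+y_3-y_2-y_4-y_5\le1$, with $u=(3,6,12,20,30)$. Take $C=\emptyset$, $L=\{1,2,3,4\}$, $K=\{5\}$ and the sequence $1,2,3,4$. Then $\mu_0=1$, $\lambda_0=0$ and $(e_1,\dots,e_4)=(2,4,7,11)$, which gives

$$y_1+y_3-y_5\le x_1+2x_2+5x_3+9x_4.$$

### 2.1. Strength of nested flow inequalities

Let $Q_{\rm nest}$ be the set of points of $P$ that satisfy all inequalities (4).

**Theorem 2.** *For every $(x,y)\in Q_{\rm nest}$ there is a vector $d$ with $0\le d\le x$ and $d(N)\le1$ such that $(\min\{1,x+d\},y)\in\operatorname{conv}(S)$. In particular, $\operatorname{gap}(Q_{\rm nest})\le2$.*

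The proof conditions on the most expensive open arc, an idea used for knapsack sets in [4]. We show that the information needed from this disjunction is implied by (4), whatever the flow costs are.

Number the arcs $1,\dots,n$ in any order, and write $[i]=\{1,\dots,i\}$. For $A\subseteq N^+$ and $B\subseteq N^-$, define the nondecreasing sequence

$$g_i=\min\{u(A\cap[i]),\ b+u(B\cap[i])\},\qquad i=0,\dots,n.$$

Every point of $Q_{\rm nest}$ satisfies

$$y(A)-y(N^-\setminus B)\le g_k+\sum_{i>k}(g_i-g_k)x_i,\qquad k=0,\dots,n.\tag{5}$$

To see this, take $C^+=A\cap[k]$, $C^-=B\cap[k]$, $L^+=A\setminus[k]$ and $L^-=B\setminus[k]$, and list $L$ in increasing order. The right-hand side of (4) is $g_k$, and for $i\ge k$,

$$g_i-g_k=\min\{\lambda_0+u(L^+\cap[i]),\ \mu_0+u(L^-\cap[i])\}.\tag{6}$$

For $i\in L^+$ we have $u_i-e_i\le\min\{u_i,\ \mu_0+u(L^-\cap[i])\}\le g_i-g_k$, and symmetrically for $i\in L^-$. Thus (4) and $x\ge0$ imply (5).

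**Lemma 3.** *Let $(x,y)\in P$, $\xi\ge x$ and $\Delta=\{d:0\le d\le\xi,\ d(N)\le1\}$.*

1. *Suppose that, for a given numbering, $(\xi,y)$ satisfies all inequalities (5). Then there are $x'$ and $d\in\Delta$ such that $(x',y)\in\operatorname{conv}(S)$ and $fx'\le f(x+d)$ whenever $0\le f_1\le\dots\le f_n$.*
2. *If $(\xi,y)$ satisfies all inequalities (5) for every numbering, then $(\min\{1,x+d\},y)\in\operatorname{conv}(S)$ for some $d\in\Delta$.*

**Proof.** For part 1, let $k\ge0$ be the smallest index with $\sum_{i>k}\xi_i\le1$. Define a probability vector $(p_0,\dots,p_n)$ by

$$p_i=0\ \ (i<k),\qquad p_k=1-\sum_{i>k}\xi_i,\qquad p_i=\xi_i\ \ (i>k).$$

The minimality of $k$ gives $d=(p_1,\dots,p_n)\in\Delta$. Also $\sum_{i\ge j}p_i\ge x_j$ for each arc $j$. Hence

$$y(A)-y(N^-\setminus B)\le\sum_{i=0}^np_ig_i\quad\text{for all }A,B,\qquad\quad y_j\le u_j\sum_{i\ge j}p_i\quad\text{for all }j.\tag{7}$$

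Let

$$Y_i=\{v:\ 0\le v\le u,\ \ v(N^+)-v(N^-)\le b,\ \ v_j=0\text{ for }j>i\}.$$

We claim that $y=\sum p_iy^i$ with $y^i\in Y_i$, the sum being over the indices with $p_i>0$.

Build a network with a root, a node for each $j\in N$, and nodes $s_0,\dots,s_n$. Its links are as follows.

- For $j\in N^+$, a link from the root to $j$ carries exactly $y_j$. For each $i\ge j$, a link from $j$ to $s_i$ has bounds $[0,p_iu_j]$.
- For $j\in N^-$, the same links are present with their directions reversed.
- A link from each $s_i$ to the root has bounds $(-\infty,p_ib]$.

A feasible circulation proves the claim, with $p_iy^i_j$ the flow between $j$ and $s_i$. By Hoffman's theorem [12], one exists if, for every node set $U$, the sum of the lower bounds entering $U$ is at most the sum of the upper bounds leaving $U$.

Suppose the root is not in $U$. Write $U=A\cup(N^-\setminus B)\cup\{s_i:i\in T\}$. The condition is

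$$y(A)\le y(N^-\setminus B)+\sum_{i\notin T}p_i\,u(A\cap[i])+\sum_{i\in T}p_i\,(b+u(B\cap[i])),$$

which follows from the first part of (7). Now suppose the root is in $U$. The condition is trivial unless all $s_i$ are in $U$. In that case the entering lower bounds add up to $y(N^-\setminus U)$, and the second part of (7) applies. This proves the claim.

Write each $y^i$ as a convex combination of vertices of $Y_i$. Such a vertex $v$ has at most one coordinate strictly between its bounds. Opening the support of $v$ therefore gives a point of $S$ with fixed cost at most $\sum_jf_jv_j/u_j+f_i$, where $f_0=0$. The weighted average of all these points is a point $(x',y)\in\operatorname{conv}(S)$ with

$$fx'\le\sum_jf_jy_j/u_j+\sum_ip_if_i\le f(x+d).$$

For part 2, let $D=\{x':(x',y)\in\operatorname{conv}(S)\}+\mathbb R_+^N$. This polyhedron is nonempty by part 1. If it were disjoint from the polytope $x+\Delta$, some $f$ would satisfy $\max_{d\in\Delta}f(x+d)<\inf_{x'\in D}fx'$. Necessarily $f\ge0$, and numbering the arcs by nondecreasing $f_i$ contradicts part 1. So $x+d\in D$ for some $d\in\Delta$, which gives the assertion. $\square$

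Theorem 2 is part 2 of the lemma with $\xi=x$.

### 2.2. Comparison with lifted flow cover and flow pack inequalities

With the notation of (2) and (3), a *lifted flow cover inequality* is any valid inequality of the form

$$\begin{aligned}\sum_{i\in C^+}\big(y_i+(u_i-\lambda)^+(1-x_i)\big)&+\sum_{i\in N^+\setminus C^+}(\alpha_iy_i+\beta_ix_i)+\sum_{i\in C^-}\gamma_i(1-x_i)\\&-\sum_{i\in L^-}\min\{u_i,\lambda\}x_i-y(K)\le b+u(C^-),\end{aligned}\tag{8}$$

and a *lifted flow pack inequality* is any valid inequality of the form

$$\begin{aligned}\sum_{i\in C^+}\big(y_i+\gamma_i(1-x_i)\big)&+\sum_{i\in L^+}(y_i-\min\{u_i,\mu\}x_i)+\sum_{i\in C^-}(u_i-\mu)^+(1-x_i)\\&+\sum_{i\in N^-\setminus C^-}(\alpha_iy_i+\beta_ix_i)\le u(C^+).\end{aligned}\tag{9}$$

Here $\alpha_i,\beta_i\in\mathbb R$ and $\gamma_i\ge0$ are arbitrary subject to validity, so the lifting need not be sequence independent. These forms include the four families compared in Section 2.2 of [1]: the lifted flow pack, lifted flow cover, $k$-cover and $k$-reverse-cover inequalities. Let $Q_{\rm lift}$ be the set of points of $P$ satisfying all inequalities (8) and (9).

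The *split closure* [7] of a convex set $Q$ is the intersection, over all $(\pi,\kappa)\in\mathbb Z^N\times\mathbb Z$, of the sets

$$\operatorname{conv}\{(x,y)\in Q:\ \pi x\le\kappa\ \text{ or }\ \pi x\ge\kappa+1\}.$$

We write $Q^{(t)}$ for the result of applying this operation $t$ times.

**Theorem 4.** *For every integer $t\ge0$ and every $R\ge2^{t+2}$, there is a set $S$ with $n=6\cdot2^t+1$ arcs for which*

$$\operatorname{gap}\big(Q_{\rm lift}^{(t)}\big)\ge\frac{R-1}{2(n-1)}.$$

*In particular, the gap is unbounded for each fixed $t$.*

Let $m=3\cdot2^t$, $b=0$ and $N=\{0,1,\dots,2m\}$. Odd arcs are inflows and even arcs are outflows. Set $u_k=R^k$ for $k\ge1$, and $u_0=R^{2m+1}$. Each capacity exceeds three times the sum of all smaller ones. Below, "larger" and "largest" refer to capacity.

Let $o$ be the point with $x_0=1$ and all other coordinates zero. Let $v_k$ be the vector with $(x_k,y_k)=(1,u_k)$ and all other coordinates zero. For each odd $i$, the point

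$$q_i=o+v_i+\tfrac1Rv_{i+1}$$

belongs to $P$.

**Lemma 5.** *For this set $S$, each inequality (8) or (9) is violated by at most two of the points $q_i$. Moreover, its coefficients on $x$ are nonpositive.*

**Proof.** Write the inequality as $F\le0$, where $F$ is its left-hand side minus its right-hand side. Let $a_k$ be the change in $F$ caused by adding $v_k$, and put $z=\sum_{k\in C}v_k$. Call an odd $i$ *cut* if $F(q_i)>0$. Throughout, $j=i+1$.

If $i$ is cut, then, since $o$ and $o+v_i+v_j$ lie in $S$,

$$F(o)\le0,\qquad F(o)+a_i+a_j\le0<F(o)+a_i+a_j/R.$$

In both cases below we check that $a_i\le u_i$ for all inflows. Every cut $i$ then satisfies

$$F(o)+a_i>0,\qquad a_i>0,\qquad -u_j<a_j<0.\tag{10}$$

*Flow covers.* The largest arc $\ell$ of $C$ lies in $C^+$, and $\lambda>\frac23u_\ell$. We have $F(z)=\lambda$. Starting from $z$, open arc 0 with flow $\lambda$. This gives a point of $S$ with $F=0$. Three feasible changes to this point give the following bounds:

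- opening an inflow $k\notin C^+$ without flow gives $\beta_k\le0$;
- filling that inflow and raising $y_0$ by $u_k$ gives $a_k\le u_k$;
- closing $k\in C^-$ and raising $y_0$ by $u_k$ gives $\gamma_k\le u_k$.

Clearly $a_k\le u_k$ also for $k\in C^+$. This proves the sign assertion and (10).

Let $i$ be cut. By (10), $j\notin K$.

Suppose $j\in L^-$. Then (10) gives $u_j>\lambda$, so $i\ge\ell$. If $i>\ell$, the point $z+v_i+v_j$ lies in $S$ and has $F=\lambda+a_i-\lambda>0$. Thus $i=\ell$.

Suppose $j\in C^-$, so that $a_j=-\gamma_j$. Put $\sigma=(u_\ell-\lambda)^+$. Since $(u_k-\lambda)^+=0$ for the other arcs of $C^+$, we have $F(o)\le\sigma-(u_j-\gamma_j)$. Consequently

$$0<F(q_i)\le\sigma-(1-1/R)(u_j-\gamma_j),$$

so $\sigma>0$ and $\sigma=u(C^-)-u(C^+\setminus\{\ell\})$. The largest arc $h$ of $C\setminus\{\ell\}$ therefore lies in $C^-$, and $\sigma>\frac23u_h$. If $j\ne h$, then $u_j<\sigma$. In that case $z-v_\ell-v_j$ lies in $S$ and has $F=\lambda-(u_\ell-\sigma)-a_j=-a_j>0$. Thus $j=h$.

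So only $\ell$ and $h-1$ can be cut.

*Flow packs.* Now $z\in S$ and $F(z)=0$, which gives $\beta_k\le0$. The form of (9) gives $a_i\le u_i$ for all inflows. The largest arc $h$ of $C$ lies in $C^-$, and $\mu>\frac23u_h$. Hence the arcs of $D=C^-\setminus\{h\}$ do not occur in $F$.

By (10), a cut arc $i$ lies in $C^+$, or lies in $L^+$ and has $u_i>\mu$. We show that each of these two sets contains at most one cut arc.

Suppose $i<i'$ are cut arcs in $L^+$. Since $\mu<u_i$, we have $j\notin C$. Starting from $z+v_j$, open $i'$ with flow $\mu+u_j\le u_{i'}$. The resulting point lies in $S$ and has $F=a_j+u_j>0$, a contradiction.

Suppose $i<i'$ are cut arcs in $C^+$. Then $j\ne h$, and $j\notin D$ because $a_j\neq0$. No $k\in D$ is larger than $i$, for otherwise $o+v_i+v_k$ would lie in $S$ and have $F=F(o)+a_i>0$. Hence $u_h-\mu=u(C^+)-u(D)>0$. Fill the arcs of $D\cup\{j\}$, open $i'$ with flow $u(D)+u_j\le u_{i'}$, and close all other arcs. This point lies in $S$ and has

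$$F\ge\big(u(D)+u_j\big)+\big(u(C^+)-u(D)\big)+a_j-u(C^+)=u_j+a_j>0,$$

again a contradiction. $\square$

The next proof halves the instance in each round. Dey [8] uses a halving argument to bound the split rank of intersection cuts, and Basu et al. [2] show that one round of split cuts can be arbitrarily weak for two-row sets.

**Proof of Theorem 4.** Write $Q^s=Q^{(s)}_{\rm lift}$. We first show that a point of $Q^s$ with $x_k=0$ remains in $Q^s$ when $x_k$ is raised to any value in $[0,1]$. For $s=0$ this follows from Lemma 5. For $s\ge1$ and a split $(\pi,\kappa)$, decompose the point using the split $(\pi,\kappa-\pi_k)$. All points in the decomposition have $x_k=0$. Raising $x_k$ to one in each gives, by induction, a decomposition for $(\pi,\kappa)$. Intermediate values follow by convexity.

For $0\le s\le t$, divide $\{1,\dots,2m\}$ into consecutive *blocks of level $s$*, each with $6\cdot2^s$ arcs. For such a block $I$, put $\delta_I=2^{-s-3}\min_{k\in I}u_k$. Define a point $w_I$ by

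$$(x_0,y_0)=\big(1,\ (|I|/2-1)\delta_I\big),\qquad (x_k,y_k)=(2\delta_I/u_k,\ \delta_I)\quad(k\in I),$$

with all other coordinates zero. We will prove that $w_I\in Q^s$.

*Observation.* Let $J\subseteq I$ be a nonempty union of pairs $\{i,i+1\}$ with $i$ odd, and let $\delta\ge2\delta_I$. Suppose $w\ge0$ vanishes on the arcs outside $I\cup\{0\}$ and satisfies

$$\begin{aligned}&x_0=1,&&y_0=(|J|/2-1)\delta,\\&x_k\le2\delta/u_k,&&y_k=\delta&&(k\in J),\\&x_k\le\delta/u_k,&&y_k=0&&(k\in I\setminus J).\end{aligned}$$

Then $w_I\in\operatorname{conv}(S\cup\{w\})$.

Indeed, give $w$ the weight $\delta_I/\delta\le\frac12$. For each $k\in I\setminus J$, give the weight $\delta_I/u_k$ to $o+v_k$, with $y_0$ raised to $u_k$ if $k$ is an inflow. The flows now agree with those of $w_I$, and no $x_k$ with $k\in I$ exceeds $2\delta_I/u_k$. Make up each shortfall with the point in which only arcs $0$ and $k$ are open and there is no flow. The points of $S$ used so far have total weight at most $\sum_{k\in I}2\delta_I/u_k\le\frac13$. Give the remaining weight to $o$. This proves the observation.

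Let $s=0$. The block contains three pairs. By Lemma 5, any given inequality (8) or (9) is satisfied by some $q_i$ with $i\in I$. The observation applies with $w=q_i$, $J=\{i,i+1\}$ and $\delta=u_i$. Thus $w_I$ lies in $P$ and satisfies the inequality, so $w_I\in Q^0$.

Let $s\ge1$ and fix a split $(\pi,\kappa)$. Let $I_1$ and $I_2$ be the lower and upper halves of $I$. By induction, $w_{I_1},w_{I_2}\in Q^{s-1}$. We choose $w\in Q^{s-1}$ with $\pi x$ integral.

- If $\pi$ vanishes on $I_1$, take $w=w_{I_1}$ and $J=I_1$.
- Otherwise, take $J=I_2$ and choose $k\in I_1$ with $\pi_k\ne0$. Obtain $w$ from $w_{I_2}$ by raising $x_k$ within $[0,1]$ until $\pi x$ is integral. Here $x_k\le1\le\delta_{I_2}/u_k$, because $R\ge2^{s+2}$.

In both cases $w$ satisfies the disjunction, and the observation applies with $\delta=\delta_J$. As the split was arbitrary, $w_I\in Q^s$.

Finally, let $I=\{1,\dots,2m\}$ and $w_I=(\bar x,\bar y)\in Q^t$. Take (4) with $C=\emptyset$, $L=I$, $K=\{0\}$ and the sequence $1,\dots,2m$. Then $u_k-e_k\le u_1+\dots+u_{k-1}<u_k/(R-1)$, so

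$$y(N^+)-y_0\le\frac1{R-1}\sum_{k=1}^{2m}u_kx_k$$

is valid for $S$. If $(\min\{1,\theta\bar x\},\bar y)\in\operatorname{conv}(S)$, this inequality gives $\delta_I\le4m\theta\delta_I/(R-1)$. Since $4m=2(n-1)$, the theorem follows. $\square$

For $n=6\cdot2^t+1$ we have $\lceil\log_2(n+1)\rceil=t+3$. The next proposition therefore shows that Theorem 4 is sharp up to three rounds. It also shows that widely differing capacities are necessary for a large gap.

**Proposition 6.** *For every set $S$, the following hold.*

1. *If $t\ge\lceil\log_2(n+1)\rceil$, then $\operatorname{gap}(P^{(t)})\le2$.*
2. *The set of points of $P$ satisfying all inequalities (2) and (3) has gap at most $1+\rho$, where $\rho=\max_iu_i/\min_iu_i$.*

**Proof.** Fix a numbering and sets $A,B$, and put $\Phi=y(A)-y(N^-\setminus B)$.

For part 1, we prove the following by induction on $s$. If $k\le l<k+2^s$, then (5) holds for index $k$ at all points of $P^{(s)}$ with $x_i=0$ for $i>l$. If $k=l$, the inequality reads $\Phi\le g_k$ and already holds on this face of $P$. Otherwise, choose $h$ with $k<h\le l$ such that $\{k,\dots,h-1\}$ and $\{h,\dots,l\}$ both have at most $2^{s-1}$ elements. Use the split

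$$\sum_{i\ge h}x_i\le0\qquad\text{or}\qquad\sum_{i\ge h}x_i\ge1.$$

The points of a decomposition for this split also have $x_i=0$ for $i>l$. On the first side, the hypothesis for $(k,h-1)$ gives (5). On the second side, the hypothesis for $(h,l)$ gives

$$\Phi\le g_h+\sum_{i\ge h}(g_i-g_h)x_i\le g_k+\sum_{i\ge h}(g_i-g_k)x_i,$$

which implies (5). Now take $l=n$ and apply Lemma 3 with $\xi=x$.

For part 2, by Lemma 3 it suffices to verify (5) for $(\rho x,y)$. Let $h\ge k$ be the largest index with $g_h-g_k<\min_iu_i$. For $i>h$ we have $y_i\le(g_i-g_k)\rho x_i$. It remains to show that

$$y(A\cap[h])-y\big(N^-\setminus(B\cap[h])\big)\le g_k+\sum_{k<i\le h}(g_i-g_k)x_i.$$

If $g_h=g_k$, this holds on $P$. Otherwise, form $C^\pm$ and $L^\pm$ from $A\cap[h]$ and $B\cap[h]$ as in the derivation of (5). By (6) and $0<g_h-g_k<\min_iu_i$, either $L^-=\emptyset$ and $\mu_0>0$, or $L^+=\emptyset$ and $\lambda_0>0$. The required inequality follows from (3) in the first case and from (2) in the second. $\square$

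### 2.3. Comparison with mixed 0–1 knapsack relaxations

A mixed 0–1 knapsack relaxation of $S$ [14] is formed by expressing each flow through its distance from one of the bounds $0$, $u_i$ or $u_ix_i$. Distances with a positive coefficient in the balance constraint are dropped, and the others are added into a single continuous variable. In the original variables, any inequality for such a relaxation has at most two distinct coefficients on the inflows. The same is true of (4).

More generally, let $Q_r$ be the set of points of $P$ satisfying *every* valid inequality whose coefficients on $y_i$, $i\in N^+$, take at most $r$ distinct values.

**Theorem 7.** *For all integers $1\le r<n$ and every $R>1$, there is a set $S$ with $n$ arcs, only one of them an outflow, for which*

$$\operatorname{gap}(Q_r)\ge\Big(1-\frac1R\Big)\Big(2-\frac{r+1}{n}\Big).$$

**Proof.** Let $b=1$, $N^+=\{1,\dots,n-1\}$ and $N^-=\{0\}$. Set $u_i=R+R^2+\dots+R^i$ for $i\in N^+$, and $u_0=u_{n-1}$. With $\eta=1/(n-r)$, define

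$$\bar x_i=\eta\quad(i\in N),\qquad \bar y_i=\eta R^i\quad(i\in N^+),\qquad\bar y_0=\eta u_0-1.$$

This point lies in $P$ and satisfies the balance constraint with equality.

Consider a valid inequality with at most $r$ distinct inflow coefficients. Partition $N^+$ into exactly $r$ nonempty classes on which the coefficient is constant. Call the largest arc of each class its leader. We construct $n-r$ points of $S$.

- For each of the $n-1-r$ inflows that are not leaders, take the point in which only that arc is open, with flow one.
- In the last point, open arc 0 and the leaders. The leader of class $T$ carries $\sum_{i\in T}R^i-(|T|-1)$, which lies between zero and its capacity. Arc 0 carries $u_0-(n-r)$.

The average of these points agrees with $(\bar x,\bar y)$ in $x$, in $y_0$ and in the total flow of each class. Hence $(\bar x,\bar y)$ satisfies the inequality, and so $(\bar x,\bar y)\in Q_r$.

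Every point of $S$ with $y(N^+)-y_0=1$ satisfies

$$x(N)\ge1-\frac1R+\sum_{i\in N^+}\frac{y_i}{u_i}.$$

If $x_0=1$, this follows from $y_i\le u_ix_i$. If $x_0=0$, then $y(N^+)=1$, so $x(N)\ge1$ and the sum is at most $1/R$. The inequality thus holds on the face of $\operatorname{conv}(S)$ where the balance constraint is tight.

Suppose $(\min\{1,\theta\bar x\},\bar y)\in\operatorname{conv}(S)$. Since $R^i/u_i\ge1-1/R$, we obtain

$$\theta n\eta\ge(1-1/R)\big(1+(n-1)\eta\big).$$

Dividing by $n\eta$ gives the bound. $\square$

Letting $R\to\infty$ shows that a class of inequalities with gap at most $2-\varepsilon$ on all sets with $n$ arcs must use at least $\varepsilon n-1$ distinct flow coefficients in some inequality. With Theorem 2, it follows that the worst-case gap of the nested flow inequalities is exactly two.

The same holds for all mixed 0–1 knapsack relaxations taken together. For the upper bound, let $s=\sum_{i\in A}(u_ix_i-y_i)+y(N^-\setminus B)$ and consider the relaxation

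$$\sum_{i\in A}u_ix_i-\sum_{i\in B}u_ix_i\le b+s,\qquad s\ge0,\quad x\text{ binary}.$$

The left-hand side of (5) equals $\sum_{i\in A}u_ix_i-s$. On this relaxation it is at most $g_l$, where $l$ is the largest index of an open arc, or zero if there is none. The right-hand side of (5) is at least $g_l$. So (5) is valid for the relaxation, and Lemma 3 applies. This quantifies the observation in [1] on the strength of these relaxations.

## 3. Computational consequences

There are exponentially many nested flow inequalities, and we do not give an exact separation algorithm for them. The factor two can be attained without one.

For a fixed numbering, the proof of Lemma 3(1) with $\xi=x$ is a polynomial-time algorithm. One maximum flow computation finds either a circulation or a set violating Hoffman's condition. A circulation yields $x'$ and a convex decomposition of $(x',y)$. A violating set cannot contain the root, so it yields a violated inequality (5), and hence a violated inequality (4). For given fixed charges, it is enough to sort the arcs by $f_i$ and run this routine once. The next result handles all fixed charges at the same time.

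**Theorem 8.** *There is a polynomial-time algorithm that, given rational $u$, $b$ and $(x,y)\in P$, returns either a violated nested flow inequality or a convex combination of points of $S$ equal to $(x',y)$ for some $x'\le2x$.*

**Proof.** For each numbering $\tau$ for which the circulation exists, let $x^\tau$ be the vector returned by the routine. Its encoding length is bounded by a fixed polynomial in the input size. Apply the ellipsoid method to the system

$$f\ge0,\qquad f(x^\tau-2x)\ge1\quad\text{for all such }\tau.$$

Given a trial vector $f\ge0$, run the routine for a numbering $\tau$ that sorts $f$. If it finds a violated inequality (4), stop. Otherwise $f(x^\tau-2x)\le0$ by Lemma 3, so $f$ is cut off.

No trial vector is ever accepted. By [10, Chapter 6], the ellipsoid method therefore either stops as above or produces, in polynomial time, an infeasible subsystem consisting of the constraints it has generated. By Farkas' lemma, some convex combination of the corresponding vectors $x^\tau$ is at most $2x$. It can be found by linear programming. $\square$

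Finally, consider a fixed-charge network flow problem. It minimizes $cy+fx$, with $f\ge0$, subject to flow conservation, $0\le y_i\le u_ix_i$ and binary $x$. Choose any collection of single node relaxations, for example those of all node subsets. Let $z_{\rm nest}(f)$ be the linear programming bound obtained by adding their nested flow inequalities, and let $z_{\rm hull}(f)$ be the bound obtained by adding their full convex hulls.

**Corollary 9.** *For every $c$ and every $f\ge0$, we have $z_{\rm nest}(2f)\ge z_{\rm hull}(f)$. If also $c\ge0$, then $z_{\rm nest}(f)\ge\frac12z_{\rm hull}(f)$.*

**Proof.** If $(x,y)$ is feasible for the first linear program, Theorem 2 shows that $(\min\{1,2x\},y)$ is feasible for the second. This gives the first inequality. For $c\ge0$, we also have $2z_{\rm nest}(f)\ge z_{\rm nest}(2f)$. $\square$

These are worst-case guarantees. We have not tested the inequalities in a branch-and-cut code.
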